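# Optimal federated estimation of KL divergence with pure differential privacy and no trusted aggregator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detecting drift in federated data requires comparing a private population with a public reference. Biswas, Cormode, Maple and Scott estimate the KL divergence between the two by sampling. Their estimator needs a trusted aggregator, has privacy noise that does not decrease with the number of samples, and is unbiased only batch by batch. We present SumKL, which uses secure aggregation alone, satisfies pure $\varepsilon$-differential privacy, and is exactly unbiased for the whole population. With $N$ records, $d$ domain points and $b$ bits per client, its variance is $O((\ln^2(N+d)+\varepsilon^{-2})/b)$ whenever no reference probability exceeds $1/b$. For populations that are polynomially large, we prove that this rate is optimal up to a constant among all one-round secure aggregation protocols, including biased and approximately private ones. We also determine the optimal one-round error at each level of divergence up to a logarithmic factor, and show that a second round can reduce the communication needed for relative error exponentially.

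## I. Introduction

A service that runs a model on its users' devices must decide when the model has gone stale. One test compares the users' current data distribution $P$ with a public reference $\Pi$ through the divergence $D=D_{\mathrm{KL}}(\Pi\|P)$. The data is sensitive and its domain is large, so this should be done with differential privacy (DP) and with messages much shorter than a histogram.

Biswas, Cormode, Maple and Scott [1] formalized this task and proposed FedPriKL. For each of $T$ batches of clients, it draws $m$ points from $\Pi$ and aggregates their counts. A trusted aggregator then takes logarithms and adds Gaussian noise. With the recommended parameter $\lambda=0$, their main result [1, Theorems IV.6–IV.8] gives $(\varepsilon,\delta)$-DP and, for batches with a common distribution, variance at most

$$
\frac{\max\{\alpha,\beta^2\}-1-D^2}{mT}+\frac{2(\ln 2)^2\ln(1.25/\delta)}{T\varepsilon^2},\tag{1}
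$$

where $\alpha=\max P/\Pi$ and $\beta=\max \Pi/P$. The second term does not decrease with $m$. It decreases with $T$, but batches whose distributions differ bias the estimate. Removing the aggregator is left open in [1], and no lower bound is given there.

In this paper we remove the aggregator and determine the best error achievable without it. Let $L=\ln(N+d)$. Our contributions are as follows:

- We give exactly unbiased, pure DP estimators that need one round of secure aggregation. With essentially the payload of FedPriKL, the privacy term of (1) at $T=1$ becomes $O((1/m+\max_x\Pi(x))/\varepsilon^2)$. A second version sends one bit per sample (Theorem IV.4).
- We prove that the optimal mean squared error with $b$ bits is $\Theta((L^2+\varepsilon^{-2})/b)$ for large populations and short messages. On inputs with $D\le\Delta$, it is $\Delta(L+1/(L\varepsilon^2))/b$ up to a factor $O(L)$. The lower bound allows arbitrary nonlinear, client-dependent encoders over any finite abelian group (Theorem V.1 and Corollary V.2).
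- We give a two-round estimator, also unbiased and pure DP, whose sampling variance scales with $D^2$ rather than $D$. One round cannot achieve this (Theorem IV.6 and Corollary V.3).

## II. Related Work

Guha, Indyk and McGregor [2] ruled out small multiplicative sketches for the KL divergence between two unknown distributions. For bounded symmetric $f$-divergences, two passes give relative error in space inversely proportional to the divergence [3]. Gaps between one and two passes are known for other sums of functions of frequencies [4]. Our two-round protocol uses the idea of precision sampling [5] together with CountSketch [6].

The closest work on unbiasedness is by Hillebrand, Imola, Pagh and Sejer [7], extending [8], [9]. They debias functions of a full histogram released with discrete Laplace noise, including KL divergence. We use their formula. Applied directly to the logarithm of a small count, however, it has variance $\Omega(\varepsilon^{-3})$ (Section VI). We reach $O(\varepsilon^{-2})$ by combining two further ideas: Cohen's reduction of concave frequency statistics to distinct counting through the Laplace transform [10], and the noisy parity bits used for private distinct counting in [11], [12].

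Existing lower bounds for private distributed estimation cover two-party protocols [13], shuffle protocols that tolerate dropouts [11], frequency estimation under secure aggregation [14], and access through Gaussian sums [15]. Our bound assumes neither dropout tolerance nor a particular form of noise. Some limit on message length is to be expected, since long additive encodings can securely compute any function [16].

Our lower bound ends with the correlation-testing argument of Hadar, Liu, Polyanskiy and Shayevitz [17]. Its new ingredient shows that, against a random background of other clients, a $b$-bit sum depends noticeably on only $O(b)$ of the records under test. The proof draws on the Fourier approach to linear sketches in [18], on dissociated sets as in Chang's lemma, and on a sampling argument in the style of Karger, Klein and Tarjan [19].

| Symbol | Meaning |
|---|---|
| $n,\ N,\ d$ | Numbers of clients, records and domain points |
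| $h_x$ | Total count of point $x$ |
| $\tilde N,\ L$ | $N+d$ and $\ln\tilde N$ |
| $\pi_{\min},\ \pi_{\max}$ | Smallest and largest value of $\Pi$ |
| $r(x)$ | $P(x)/\Pi(x)$ |
| $D,\ V$ | Mean and variance of $-\ln r(X)$ for $X\sim\Pi$ |
| $m,\ b$ | Number of samples; bits per client |
| $\varepsilon_0$ | $\varepsilon/4$ |

*Table I: Main notation.*

## III. Preliminaries and Background

Throughout, $0<\varepsilon\le1$, $d\ge2$ and $N\ge1$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. Information is measured in nats.

### A. Distributions and divergences

The reference $\Pi$ has full support on a domain $\mathcal X$ of size $d$. To keep the divergence finite on every dataset, we use the Laplace smoothing suggested in [1]:

$$
P(x)=\frac{h_x+1}{\tilde N},\qquad D=\sum_x\Pi(x)\ln\frac{\Pi(x)}{P(x)}.
$$

Remark 1 treats unsmoothed data. Let $\Phi(r)=r-1-\ln r\ge0$. Since $\mathbb E_\Pi[r]=1$, we have $D=\mathbb E_\Pi[\Phi(r)]$. Also $D\le\ln\beta\le L$.

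### B. Federated computation and privacy

**Definition III.1 (Protocol).** Each of $n$ clients holds a multiset of records, possibly empty. A *one-round $b$-bit protocol* has a public random seed $\omega$ and an abelian group $G$ of order at most $2^b$. Each client computes a message in $G$ from its records, $\omega$, and its own independent coins. The server sees only $\omega$ and the sum of the messages, and outputs $\hat D$. In a *two-round* protocol, the server makes a broadcast and then receives a second sum.

**Definition III.2 (Privacy).** Two inputs are *adjacent* if one record at one client is replaced. A protocol is $(\varepsilon,\delta)$-DP if the laws $\mu,\mu'$ of the server's whole view on adjacent inputs satisfy $\mu(O)\le e^\varepsilon\mu'(O)+\delta$ for every event $O$. The case $\delta=0$ is *pure* DP.

*Threat model.* As in [1], all parties follow the protocol and do not collude. Unlike [1], no party sees an exact count. A protocol may be tuned to $n$, $N$ and $\Pi$. Its accuracy is assessed on inputs with $N$ records, while its privacy must hold on inputs of every size.

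### C. Known tools

**Fact III.1 (Discrete Laplace noise).** Let $\Pr[Z=j]\propto e^{-\varepsilon_0|j|}$ on $\mathbb Z$. Then $Z$ is distributed as a sum of $n$ i.i.d. integer shares, each a difference of negative binomial variables [20]. Let $\kappa=e^{-\varepsilon_0}/(1-e^{-\varepsilon_0})^2\le\varepsilon_0^{-2}$. For bounded $\phi:\mathbb Z\to\mathbb R$, put

$$
\phi^*(y)=\phi(y)-\kappa\big(\phi(y+1)-2\phi(y)+\phi(y-1)\big).
$$

Then $\mathbb E[\phi^*(h+Z)]=\phi(h)$ for every integer $h$ [7, Theorem 1].

**Fact III.2 (CountSketch [6]).** For $z\in\mathbb R^d$, let $z_{-k}$ be $z$ with its $k$ entries of largest magnitude removed. There are $O(k\log(d/\zeta))$ random linear measurements with coefficients in $\{0,\pm1\}$ from which, with probability $1-\zeta$, every entry of $z$ is recovered to within $\|z_{-k}\|_2/\sqrt k$.

**Fact III.3 (Strong data processing [21]; see also [17]).** Let $U$ be a uniform bit string, and obtain $U'$ by flipping its bits independently with probability $(1-\rho)/2$. If $U'\to U\to M$ is a Markov chain, then $I(U';M)\le\rho^2I(U;M)$.

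**Fact III.4 (Markov brothers' inequality).** A real polynomial of degree at most $\ell$ that is bounded by $B$ in absolute value on $[0,1]$ has derivative bounded by $2\ell^2B$ there.

## IV. Pure DP estimators of KL divergence

*SumKL in outline.* The server samples points from $\Pi$. For each distinct sampled point $x$, the clients aggregate a short noisy report. The report is designed so that the server can decode an exactly unbiased estimate $\hat\ell_x$ of $\ln(1+h_x)$. All clients take part in a single batch.

> **Algorithm 1: SumKL**
> 1. Publicly draw $x_1,\dots,x_m$ i.i.d. from $\Pi$.
> 2. For each distinct sampled $x$, publicly draw an independent scale $t_x>0$.
> 3. The clients aggregate one report for each such $x$, using independent coins.
> 4. The server decodes $\hat\ell_x$ by (2) or (3) and returns $\hat D=\frac1m\sum_{i=1}^m\big(\ln(\tilde N\Pi(x_i))-\hat\ell_{x_i}\big)$.

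We begin with two facts. The first bounds the sampling variance by a logarithm of $\beta$, in place of $\max\{\alpha,\beta^2\}$ in (1).

**Fact IV.1.** $V\le(2+\ln\beta)D\le3LD$.

*Proof.* It suffices to show $\ln^2r\le(2+\ln\beta)\Phi(r)$ for $r\ge1/\beta$. For $w\ge0$ we have $\Phi(e^w)\ge w^2/2$. We also have $\Phi(e^{-w})\ge w^2/(2+w)$, since this is equivalent to $\tanh(w/2)\le w/2$. ∎

The second describes the *parity bit* of $x$ at scale $t$. Put $\gamma=\varepsilon_0/(\varepsilon_0+t)$. Each client starts with the bit $0$. It flips the bit with probability $(1-e^{-t})/2$ for each of its copies of $x$, and once more with probability $(1-\gamma^{1/n})/2$. Let $B_x$ be the sum of these bits modulo 2.

**Fact IV.2.** Given $t$, we have $\mathbb E[(-1)^{B_x}]=\gamma e^{-th_x}$. Changing $h_x$ by one changes each probability of $B_x$ by a factor of at most $e^{\varepsilon_0}$.

*Proof.* The expected signs of independent flips multiply, which gives the formula. Each outcome therefore has probability at least $(1-\gamma)/2$, and this probability changes by at most $\gamma t/2$. The ratio is at most $1+\gamma t/(1-\gamma)=1+\varepsilon_0$. ∎

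Longer proofs of the results below appear in the appendix.

### A. One bit per sample

Frullani's integral gives $\ln(1+h)=\int_0^\infty(1-e^{-th})e^{-t}\,dt/t$. We estimate the integrand at one random scale. Define

$$
a(t)=\min\{1,\sqrt{Nt}\}+\sqrt{t/\varepsilon_0}+t/\varepsilon_0,\qquad A=\int_0^\infty a(t)e^{-t}\frac{dt}t .
$$

Draw $t_x$ with density $a(t)e^{-t}/(At)$. The report is $B_x$, and the decoder is

$$
\hat\ell_x=\frac{A}{a(t_x)}\Big(1-(1+t_x/\varepsilon_0)(-1)^{B_x}\Big).\tag{2}
$$

### B. SumKL with counters

A large count can be measured more accurately with a counter. We split the logarithm into a smooth part, which the counter handles, and a remainder, which a parity bit handles. For $y\ge0$, let

$$
g(y)=e^{-\varepsilon_0y},\qquad \psi(y)=\int_0^\infty e^{-ty}\frac{e^{-t-\varepsilon_0}}{t+\varepsilon_0}\,dt,\qquad f(y)=\ln(1+y)+g(y)\psi(y).
$$

Put $Q=\lceil(\tilde N/\varepsilon_0)^2\rceil$. Before applying the operator $*$ to a function $\phi$ on $\{0,\dots,Q\}$, we extend it by $\phi(-y)=2\phi(0)-\phi(y)$, and then to $\mathbb Z$ with period $2Q+1$.

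Draw $t_x$ from the exponential distribution with mean 1. Let $Y_x=h_x+Z_x$, where each client supplies a share of the noise $Z_x$ from Fact III.1. The report consists of $B_x$ and $Y_x\bmod(2Q+1)$. The decoder is

$$
\hat\ell_x=f^*(Y_x)-\frac{e^{-\varepsilon_0}}{\varepsilon_0}\,g^*(Y_x)\,(-1)^{B_x}.\tag{3}
$$

**Privacy analysis.**

**Theorem IV.3.** *Releasing $(t_x,Y_x,B_x)$ for all $x\in\mathcal X$ is $\varepsilon$-DP. Hence both versions of SumKL are $\varepsilon$-DP.*

*Proof.* A replacement changes at most two counts by one. Given the scales, it affects four independent variables, each by a likelihood ratio of at most $e^{\varepsilon_0}$. The server's view is a post-processing of this release. ∎

**Utility analysis.** Define

$$
\sigma^2(h)=\frac1{(1+\varepsilon h)^2}+\frac{e^{-\varepsilon h/16}}{\varepsilon^2}\le\frac2{\varepsilon^2}.
$$

**Theorem IV.4.** *For every dataset of $N$ records and every way of dividing it among the clients, both versions satisfy $\mathbb E[\hat D]=D$. The one-bit version has*

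$$
\operatorname{Var}[\hat D]\lesssim\big(L^2+\varepsilon^{-2}\big)\Big(\frac1m+\sum_x\Pi(x)^2\Big).
$$

*For an absolute constant $C$, the version with counters has*

$$
\operatorname{Var}[\hat D]\le\frac Vm+C\sum_x\Big(\frac{\Pi(x)}m+\Pi(x)^2\Big)\sigma^2(h_x).
$$

**Corollary IV.5.** *Let $m\le1/\pi_{\max}$. The one-bit version has variance $O((L^2+\varepsilon^{-2})/m)$. If $\tilde N\ge\pi_{\min}^{-2}$, the version with counters has*

$$
\operatorname{Var}[\hat D]\lesssim\frac1m\Big(DL+\frac D{L\varepsilon^2}+\frac1{\varepsilon^4\sqrt{\tilde N}}\Big).
$$

**Complexity analysis.** Each client contributes at most $m$ bits in the first version and $O(m\log Q)$ bits in the second. As in [1], we count the payload passed to secure aggregation.

**Remark 1 (Unsmoothed data).** The main analysis of [1] takes $P(x)=h_x/N$ and assumes that all counts exceed one. If all counts are at least one, two further bits per sample make SumKL unbiased for that target. Theorem IV.4 then holds with $\varepsilon^{-2}$ in place of $\sigma^2(h_x)$, and privacy still needs no assumption on the counts. See Appendix C.

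### C. Relative error with a second round

When $D$ is small, a variance proportional to $D/m$ can be much larger than $D^2$. A second round lets the server first locate the points that contribute to $D$ and then query them.

**Theorem IV.6.** *For $1\le m\le d$ there is an $\varepsilon$-DP two-round protocol with $O(m\log^5Q)$ bits per client such that, on every dataset of $N$ records, $\mathbb E[\hat D]=D$ and*

$$
\operatorname{Var}[\hat D]\lesssim\frac{L^2+\varepsilon^{-2}}m\Big(D+\frac d{\varepsilon\tilde N}\Big)^2+\sum_x\Pi(x)^2\sigma^2(h_x).
$$

The protocol needs no prior estimate of $D$. Its local computation, unlike that of Algorithm 1, involves the whole domain.

## V. Analysis of the optimal error

We now ask whether any other one-round protocol does better.

**Definition V.1 (Optimal error).** For a protocol, take the largest value of $\mathbb E[(\hat D-D)^2]$ over inputs with $N$ records and $D\le\Delta$. Let $\mathcal R(b,\Delta)$ be the infimum of this quantity over all one-round $b$-bit $(\varepsilon,\delta)$-DP protocols.

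**Theorem V.1.** *There is an absolute constant $c_0>0$ with the following property. Let $\Pi$ be any full-support reference, and suppose that*

$$
n\ge d^{15},\qquad N\ge\pi_{\min}^{-40},\qquad 0\le\delta\le1/d,\qquad 2/\varepsilon^2\le b\le c_0/\pi_{\max}.
$$

*Then for $L/(b\varepsilon^2)\le\Delta\le L/2$,*

$$
\mathcal R(b,\Delta)\gtrsim\frac\Delta b\Big(L+\frac1{L\varepsilon^2}\Big).
$$

The exponents are not optimized. The main difficulty is the product $b\varepsilon^2$. The length of the sum limits its information about $d$ random records to $O(b)$, and privacy limits it to about $d\varepsilon^2$. Together these give only $\min\{b,d\varepsilon^2\}$, which shows no cost of privacy when the domain is large. We use the additive structure to reduce the information to $O(b\varepsilon^2)$.

**Corollary V.2.** *Under the same assumptions,*

$$
\mathcal R(b,\infty)=\Theta\Big(\frac{L^2+\varepsilon^{-2}}b\Big),
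$$

*and the one-bit version of SumKL attains this rate. For every $\Delta$ in the stated range, Theorem V.1 is tight within a factor $O(L)$.*

**Corollary V.3.** *Let $\Pi$ be uniform, $\varepsilon=1$, $n=d^{15}$, $N=d^{40}$ and $\Delta=d^{-1/4}$. Fix a sufficiently small constant $\eta>0$ and let $d$ be large. Root mean squared error $\eta\Delta$ on all inputs with $D\le\Delta$ requires $\Omega(d^{1/4}\log d)$ bits from a one-round $\varepsilon$-DP protocol. In two rounds, $\operatorname{polylog}(d)$ bits suffice.*

## VI. Comparison with earlier estimators

Our comparison is analytic. Table II lists one-round estimators that are unbiased for the whole population, for $m\le1/\pi_{\max}$.

| Estimator | Trusted aggregator | DP | Payload | Variance |
|---|---|---|---|---|
| FedPriKL [1], $T=1$, $\lambda=0$ | Yes | $(\varepsilon,\delta)$ | $m$ counters | $V/m+\Theta(\ln(1.25/\delta)/\varepsilon^2)$ |
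| Sampling with the decoder of [7] | No | Pure | $m$ counters | $V/m+\Omega(1/(m\varepsilon^3))$ in the worst case |
| SumKL with counters | No | Pure | $m$ counters and $m$ bits | $V/m+O(1/(m\varepsilon^2))$ |
| One-bit SumKL | No | Pure | $m$ bits | $O((L^2+\varepsilon^{-2})/m)$ |

*Table II: Unbiased one-round estimators.*

For the second row, apply Fact III.1 to any $\phi$ that equals $\ln(1+y)$ at $y=0,1,2$. Then $\phi^*(1)=\ln2+\kappa\ln(4/3)\gtrsim\varepsilon^{-2}$. When $h_x=0$, this value occurs with probability $\Theta(\varepsilon)$, so the variance at $x$ is $\Omega(\varepsilon^{-3})$. The entry follows when empty points carry constant reference mass.

If $T$ batches share a common empirical distribution, as (1) assumes, running SumKL in each batch and averaging also divides its variance by $T$.

## VII. Concluding Remarks

KL divergence from a public reference can be estimated without bias and under pure DP using secure aggregation alone. In the regime of Theorem V.1, one bit per sample is optimal in the worst case, and a second round can save exponentially in communication. We have not closed the factor $O(L)$ at small divergences, proved the lower bound for small populations, or shown that the two-round protocol is optimal. The lower bound also does not cover clients that share randomness hidden from the server.

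## References

[1] S. Biswas, G. Cormode, C. Maple and M. Scott, "Federated and differentially private estimation of KL divergence," arXiv:2411.16478.

[2] S. Guha, P. Indyk and A. McGregor, "Sketching information divergences," *COLT*, 2007.

[3] S. Guha, A. McGregor and S. Venkatasubramanian, "Streaming and sublinear approximation of entropy and information distances," *SODA*, 2006.

[4] V. Braverman, S. Chestnut, D. Woodruff and L. Yang, "Streaming space complexity of nearly all functions of one variable on frequency vectors," *PODS*, 2016.

[5] A. Andoni, R. Krauthgamer and K. Onak, "Streaming algorithms via precision sampling," *FOCS*, 2011.

[6] M. Charikar, K. Chen and M. Farach-Colton, "Finding frequent items in data streams," *ICALP*, 2002.

[7] Q. Hillebrand, J. Imola, R. Pagh and S. Sejer, "Privacy by postprocessing the discrete Laplace mechanism," arXiv:2605.06502, 2026.

[8] B. Ghazi, P. Kamath, R. Kumar and P. Manurangsi, "Anonymized histograms in intermediate privacy models," *NeurIPS*, 2022.

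[9] F. Calmon, E. Du, C. Dwork, B. Finley and G. Franguridi, "Debiasing functions of private statistics in postprocessing," *FORC*, 2025.

[10] E. Cohen, "HyperLogLog hyperextended: Sketches for concave sublinear frequency statistics," *KDD*, 2017.

[11] V. Balcer, A. Cheu, M. Joseph and J. Mao, "Connecting robust shuffle privacy and pan-privacy," *SODA*, 2021.

[12] R. Pagh and N. M. Stausholm, "Efficient differentially private $F_0$ linear sketching," *ICDT*, 2021.

[13] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar and S. Vadhan, "The limits of two-party differential privacy," *FOCS*, 2010.

[14] W.-N. Chen, A. Özgür, G. Cormode and A. Bharadwaj, "The communication cost of security and privacy in federated frequency estimation," arXiv:2211.10041.

[15] H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar and S. Zhou, "Complexity of differentially private selection via federated APIs," arXiv:2610.38789, 2026.

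[16] N. Bitansky, S. Erabelli, R. Garg and Y. Ishai, "Shuffling is universal: Statistical additive randomized encodings for all functions," IACR ePrint 2025/1442.

[17] U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019.

[18] K. Hosseini, S. Lovett and G. Yaroslavtsev, "Optimality of linear sketching under modular updates," *CCC*, 2019.

[19] D. Karger, P. Klein and R. Tarjan, "A randomized linear-time algorithm to find minimum spanning trees," *J. ACM*, 1995.

[20] S. Goryczka and L. Xiong, "A comprehensive comparison of multiparty secure additions with differential privacy," *IEEE TDSC*, 2017.

[21] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, 1976.

## Appendix: Additional Proofs

Symbols introduced within a subsection are local to it.

### A. Proof of Theorem IV.4

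*The one-bit decoder.* Drop the subscript $x$. By Fact IV.2, $\mathbb E[\hat\ell\mid t]=A(1-e^{-th})/a(t)$, so Frullani's integral gives $\mathbb E[\hat\ell]=\ln(1+h)$. Since $1-e^{-th}\le\min\{1,Nt\}$,

$$
\mathbb E[\hat\ell^2\mid t]=\frac{A^2}{a(t)^2}\Big(2(1-e^{-th})+\frac{2t}{\varepsilon_0}+\frac{t^2}{\varepsilon_0^2}\Big)\le2A^2.
$$

Integrating term by term gives $A\le3+\ln N+\sqrt{\pi/\varepsilon_0}+1/\varepsilon_0$. Hence $\operatorname{Var}[\hat\ell]\lesssim L^2+\varepsilon^{-2}$.

*The counter decoder.* Averaging Fact IV.2 over $t$ gives $\mathbb E[(-1)^B]=\varepsilon_0e^{\varepsilon_0}\psi(h)$. As $B$ and $Y$ are independent, Fact III.1 yields

$$
\mathbb E[\hat\ell]=f(h)-g(h)\psi(h)=\ln(1+h).
$$

For the variance, note that $0\le\psi\le1/\varepsilon_0$ and $g(y)\psi(y)=\int_{\varepsilon_0}^\infty e^{-s(y+1)}ds/s$. Therefore

$$
|f''(y)|=\int_0^{\varepsilon_0}se^{-s(y+1)}\,ds\le\min\{\varepsilon_0^2,(1+y)^{-2}\}.
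$$

For $1\le y<Q$ it follows that $|f^*(y)-f(y)|\le\min\{1,(\varepsilon_0y)^{-2}\}$. In the same range $g^*(y)=0$, because the second difference of $g$ is $g/\kappa$. Our extension ensures that $\phi^*(0)=\phi(0)$ and $\phi^*(-y)=2\phi(0)-\phi^*(y)$ for $1\le y<Q$. We obtain the pointwise bounds

$$
|\hat\ell-\ln(1+Y)|\lesssim\varepsilon^{-1}e^{-\varepsilon_0Y}+(1+\varepsilon Y)^{-2}\qquad(0\le Y<Q),\tag{4}
$$

$$
|\hat\ell|\lesssim\varepsilon^{-1}+\ln(1+|Y|)\qquad(|Y|<Q).\tag{5}
$$

In all cases $|\hat\ell|\le Q^{O(1)}$. We also have $\Pr[|Z|>z]\le2e^{-\varepsilon_0z}$ and $\mathbb E[Z^4]\lesssim\varepsilon^{-4}$. Split $\mathbb E[(\hat\ell-\ln(1+h))^2]$ over three events.

1. If $|Z|\le h/2$, then $|\ln(1+Y)-\ln(1+h)|\le\min\{1,2|Z|/(1+h)\}$. Together with (4) and $Y\ge h/2$, this gives a contribution of $O(\sigma^2(h))$.
2. If $|Z|>h/2$ and $|Y|<Q$, then (5) bounds the error by $O(\varepsilon^{-1}+|Z|)$. By Cauchy–Schwarz, the contribution is $O(\varepsilon^{-2}e^{-\varepsilon_0h/4})=O(\sigma^2(h))$.
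3. The event $|Y|\ge Q$ has probability at most $2e^{-\sqrt Q/2}$. It contributes $O(Q^{-2})=O(\sigma^2(h))$.

Thus $\operatorname{Var}[\hat\ell]\lesssim\sigma^2(h)$.

*Combining the samples.* Regard $\hat\ell_x$ as drawn for every $x$, independently of the sample. If $x$ is sampled $k_x$ times, then

$$
\hat D=-\frac1m\sum_i\ln r(x_i)-\sum_x\frac{k_x}m\big(\hat\ell_x-\ln(1+h_x)\big).
$$

The first term has mean $D$ and variance $V/m$. Given the sample, the summands of the second are independent and centered. Hence $\mathbb E[\hat D]=D$ and

$$
\operatorname{Var}[\hat D]=\frac Vm+\sum_x\Big(\frac{\Pi(x)}m+\frac{m-1}m\Pi(x)^2\Big)\operatorname{Var}[\hat\ell_x].
$$

Both bounds follow, using $V\le3L^2$ for the first. ∎

### B. Proof of Corollary IV.5

The assumption gives $\Pi(x)^2\le\Pi(x)/m$, which proves the first claim. For the second, call $x$ *low* if $h_x+1\le\tilde N^{1/4}$. A low point has $r(x)\le e^{-L/4}$, so $\Phi(r(x))\gtrsim L$. The low points therefore have reference mass $O(D/L)$, and each has $\sigma^2(h_x)\le2\varepsilon^{-2}$. Every other point has

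$$
\sigma^2(h_x)\lesssim\varepsilon^{-2}(1+\varepsilon h_x)^{-2}\le\varepsilon^{-4}\tilde N^{-1/2}.
$$

Substitute these bounds and Fact IV.1 into Theorem IV.4. ∎

### C. Proof of Remark 1

It suffices to subtract from $\hat\ell_x$ an unbiased estimate of $\ln(1+1/h_x)$ with variance $O(\varepsilon^{-2})$. For integers $h\ge1$,

$$
\ln(1+1/h)=\int_0^1z^{h-1}\frac{1-z}{\ln(1/z)}\,dz,
$$

and the fraction lies in $[0,1]$. For $z\ge1/4$ write $z^{h-1}=z^{-1}z^h$. For $z<1/4$ use Cauchy's formula,

$$
z^{h-1}=\frac1{2\pi i}\oint_{|\zeta|=1/2}\frac{\zeta^h\,d\zeta}{\zeta(\zeta-z)}.
$$

Thus there is a random pair $(\zeta,w)$, whose law does not depend on $h$, such that $\ln(1+1/h)=\mathbb E[w\zeta^h]$. Here $|w|\le4$, and $\zeta$ lies in the convex hull of $\{\pm1,\pm i\}$.

Draw $(\zeta,w)$ publicly and put $\gamma=\varepsilon/10$. For each copy of $x$, its holder adds an independent $\xi\in\mathbb Z_4$ with $\mathbb E[i^\xi]=\zeta$. Each client also adds a uniform element with probability $1-\gamma^{1/n}$. Given $\zeta$, the sum $B$ satisfies $\mathbb E[i^B]=\gamma\zeta^h$. So $\operatorname{Re}(wi^B)/\gamma$ is unbiased and bounded by $40/\varepsilon$.

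For every $h\ge0$, each probability of $B$ lies between $(1-\gamma)/4$ and $(1-\gamma)/4+\gamma$. These differ by a factor of at most $e^{\varepsilon/2}$, so the extra reports are $\varepsilon$-DP. Running both parts with $\varepsilon/2$ completes the proof. ∎

### D. Proof of Theorem IV.6

Each client prepares its shares of the integer $Y_x$ and the bit $B_x$ from Section IV-B for every $x$, and keeps them for both rounds. Every sum revealed below is a function of these variables and public coins. Privacy therefore follows from Theorem IV.3. To *query* $x$ means to aggregate its report.

Put $\mu_x=\tilde N\Pi(x)$, $\Lambda=L+1/\varepsilon$ and $H_x(v)=\min\{v^2/\mu_x,|v|\}$. Writing $\mathrm{id}$ for the identity function, define

$$
v_x=\mathrm{id}^*(Y_x)+1-\mu_x,\qquad a_x=v_x+\mu_x(\ln\mu_x-\hat\ell_x),\qquad w_x=\max\{H_x(v_x),1/\varepsilon\}.
$$

A query reveals both $a_x$ and $w_x$. Let $\mathcal E$ be the event that $|Y_x|<Q$ for all $x$. On this event $\mathrm{id}^*(Y_x)=Y_x$.

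Call an event *negligible* if its probability is $O(Q^{-C})$, where $C$ can be made as large as desired by choosing the protocol's constants. The complement of $\mathcal E$ is negligible. All estimates below are bounded by a fixed power of $Q$. Negligible events therefore add $O(1/Q)$ to the variance, which the claimed bound absorbs.

We have $\mathbb E[a_x]=\mu_x\Phi(r(x))$, and the $a_x$ are independent. By Appendix A,

$$
\mathbb E\Big[\sum_xa_x\Big]=\tilde ND,\qquad\operatorname{Var}\Big[\sum_xa_x\Big]\lesssim\frac d{\varepsilon^2}+\sum_x\mu_x^2\sigma^2(h_x).\tag{6}
$$

Since $m\le d$, this variance divided by $\tilde N^2$ is within the claimed bound. Increase $m$ if necessary so that it is at least a large constant times $\ln Q$. If now $d<2m$, query every point and return $\sum_xa_x/\tilde N$. Otherwise proceed as follows.

*Step 1: the weights control the summands.* We show that $|a_x|\lesssim\Lambda w_x$ on $\mathcal E$. If $|v_x|\le\mu_x/2$, then $Y_x\ge0$, $\mu_x\le2(1+Y_x)$, and

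$$
a_x=\mu_x\Phi(1+v_x/\mu_x)+\mu_x\big(\ln(1+Y_x)-\hat\ell_x\big).
$$

The first term lies in $[0,v_x^2/\mu_x]$, and the second is $O(\varepsilon^{-2})$ by (4). If $|v_x|>\mu_x/2$, then $w_x\ge|v_x|/2\ge\mu_x/4$. The claim then follows from (5) and $\mu_x|\ln\mu_x|\le1+\mu_xL$.

Let $W=\sum_xw_x$. Each $H_x$ is 2-Lipschitz, and $\min\{u^2,|u|\}\le4\Phi(1+u)$ for $u>-1$. On $\mathcal E$ we therefore have $W\le4\tilde ND+2\sum_x|Z_x|+d/\varepsilon$, and so

$$
\mathbb E[W^2\mathbf 1_{\mathcal E}]\lesssim(\tilde ND+d/\varepsilon)^2.\tag{7}
$$

*Step 2: the first round.* Condition on reports satisfying $\mathcal E$. Draw public independent uniform variables $U_x\in(0,1)$. For each power of two $\tau\in[1,Q^2]$, set

$$
p_x=\min\{1,w_x/\tau\},\qquad S(\tau)=\sum_xp_x,\qquad K_\tau=\{x:w_x\ge\tau U_x\}.
$$

Let $k=\lceil8m(1+2\ln Q)\rceil$. We construct a list $C_\tau$ of at most $17k$ points. If $S(\tau)\le4m$, it will contain $K_\tau$ except with negligible probability.

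The independent variables $\min\{1,w_x/(\tau U_x)\}$ have means $p_x(1+\ln(1/p_x))$, and $p_x\ge Q^{-2}$. If $S(\tau)\le4m$, a Chernoff bound shows that their sum is at most $k$ except with probability $e^{-m}$. Assume this holds.

List all points with $\tau U_x\le1/\varepsilon$. They are publicly known, and there are at most $k$ of them. For every other point, let $\theta_x\in[1,Q^2]$ solve $H_x(\theta_x)=\tau U_x$. Round it down to a power of two $\theta_x'$ and put $z_x=v_x/\theta_x'$. Among these points, members of $K_\tau$ have $|z_x|\ge1$. Since $H_x(v)/v^2$ is nonincreasing in $|v|$,

$$
\sum_x\min\{1,z_x^2\}\le4\sum_x\min\{1,w_x/(\tau U_x)\}\le4k.
$$

Hence $\|z_{-4k}\|_2^2\le4k$, and at most $16k$ entries have $|z_x|\ge1/2$. Fact III.2 with parameter $64k$ recovers every entry to within $1/4$, except with negligible probability. Add to the list the points whose estimates have magnitude at least $3/4$. In all cases, truncate the list to $17k$ points.

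After scaling and subtracting a public constant, each measurement is an integer combination of the $Y_x$ of magnitude less than $Q^4$. It can thus be aggregated modulo $2Q^4+1$.

The first round runs this construction for every $\tau$. It also runs a copy with independent public coins, giving sets $K'_\tau$ and lists $C'_\tau$. The cost is $O(m\log^4Q)$ bits, or $O(m\log^5Q)$ in terms of the original $m$.

*Step 3: the second round.* Query all listed points and one independent uniform point $J$. This costs $O(k\log^2Q)$ bits. Choose the largest $\tau$ with $|C'_\tau\cap K'_\tau|\ge m$, or $\tau=1$ if there is none.

On $\mathcal E$, we have $S(1)=d\ge2m$, and $S<1$ at the largest threshold. Doubling $\tau$ at most halves $S$. So some threshold has $2m\le S\le4m$, and by Step 2 and a Chernoff bound it passes the test except with negligible probability. Thresholds with $S<m/2$ pass with negligible probability. Outside a negligible event, the chosen threshold therefore satisfies $m/2\le S(\tau)\le4m$ and $K_\tau\subseteq C_\tau$. In particular $\tau\le2W/m$.

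For this $\tau$, put $s_x=a_x\mathbf 1\{x\in K_\tau\}/p_x$ and return

$$
\hat D=\frac1{\tilde N}\Big(\sum_{x\in C_\tau}s_x+d\,s_J\,\mathbf 1\{J\notin C_\tau\}\Big).
$$

Averaging over $J$ gives $\sum_xs_x/\tilde N$, whether or not any earlier step failed. Given the reports, $\tau$ is independent of $(U_x)$, so averaging over $(U_x)$ gives $\sum_xa_x/\tilde N$. By (6), $\hat D$ is exactly unbiased.

Outside a negligible event, $\tilde N\hat D=\sum_xs_x$. Given reports satisfying $\mathcal E$ and a threshold $\tau\le2W/m$, this sum has variance

$$
\sum_xa_x^2\Big(\frac1{p_x}-1\Big)\le\tau\sum_x\frac{a_x^2}{w_x}\lesssim\frac{\Lambda^2W^2}m .
$$

Combining this with (6) and (7) proves the theorem. ∎

### D. Three lemmas on short sums

Here $G$ is abelian with $|G|\le2^b$ for an integer $b\ge1$, and $\hat G$ is its group of characters. A *seminorm* on $\hat G$ is a nonnegative function with $\|1\|=0$, $\|\chi^{-1}\|=\|\chi\|$ and $\|\chi\chi'\|\le\|\chi\|+\|\chi'\|$.

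**Lemma A.1.** *Let $\theta>0$. There do not exist seminorms $\|\cdot\|_1,\dots,\|\cdot\|_{b+1}$ and characters $\chi_1,\dots,\chi_{b+1}$ such that $\|\chi_i\|_i>b\theta$ for all $i$ and $\|\chi_j\|_i\le\theta$ for all $j\ne i$.*

*Proof.* Two of the $2^{b+1}$ subset products coincide. Hence some $\chi_i$ is a product of at most $b$ of the other characters or their inverses. This gives $\|\chi_i\|_i\le b\theta$. ∎

**Lemma A.2.** *Let $W,X$ be independent $G$-valued variables and let $q\ge1$ be an integer. Suppose that every character satisfies $|\mathbb E\chi(W)|\le2^{-b}/q$ or $|1-\mathbb E\chi(X)|\le1/q$. Then $\mathrm{TV}(W+X,W)\le26b^2/q$.*

*Proof.* Fix $O\subseteq G$. For $t\in[0,1]$, let $F(t)$ be the probability that $W$ plus $\mathrm{Bin}(q,t)$ independent copies of $X$ lies in $O$. Then

$$
F'(0)=q\big(\Pr[W+X\in O]-\Pr[W\in O]\big).
$$

Expanding the indicator of $O$ in characters gives $F(t)=\sum_\chi c_\chi(1+tz_\chi)^q$, where $z_\chi=\mathbb E\chi(X)-1$ and $|c_\chi|\le|\mathbb E\chi(W)|$.

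Discard the characters with $|z_\chi|>1/q$. Their coefficients have total magnitude at most $1/q$, and $|1+tz_\chi|\le1$. This changes $F$ by at most 1 and $F'(0)$ by at most 2.

In each remaining term, discard the powers of $t$ above $b+1$. This leaves the derivative at 0 unchanged and changes the value by at most $2^b\sum_{j\ge b+2}1/j!\le1$. The real part of the result is a polynomial of degree at most $b+1$, bounded by 3 on $[0,1]$. Fact III.4 gives $|F'(0)|\le6(b+1)^2+2\le26b^2$. ∎

For the last lemma, take disjoint *pools* $C_1,\dots,C_k$ of $d^{14}$ clients each, where $k,b\le d$. Each client $c$ has two random messages $E_c^0,E_c^1\in G$, and $W_c$ denotes one of them chosen by a fair coin. Different clients are independent. For $T\subseteq[k]$, let $W_T$ be the sum of $W_c$ over all clients in the pools indexed by $T$.

Include each $i\in[k]$ in a set $S$ independently with probability $p\le1/2$, and let $T=[k]\setminus S$. For each $i\in S$, choose a uniform *probe* $c_i\in C_i$. Call $i\in S$ *visible* if

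$$
\mathrm{TV}\big(W_T+E^0_{c_i},\,W_T+E^1_{c_i}\big)>1/d.
$$

**Lemma A.3.** *If $d$ exceeds an absolute constant, the expected number of visible indices is at most $3pb$.*

*Proof.* Set $q=52d^3$, $\eta=1/(3q)$ and $A=2\ln(2^bq)=O(d)$. With $W_c'$ an independent copy of $W_c$, define

$$
\|\chi\|_c^2=\tfrac12\mathbb E|1-\chi(W_c-W_c')|^2=1-|\mathbb E\chi(W_c)|^2,\qquad\|\chi\|_{C_i}^2=\sum_{c\in C_i}\|\chi\|_c^2.
$$

These are seminorms, by Minkowski's inequality and the bound $|1-zz'|\le|1-z|+|1-z'|$ on the unit circle. Let

$$
\Gamma_T=\Big\{\chi:\sum_{j\in T}\|\chi\|_{C_j}^2\le A\Big\}.
$$

By independence, every $\chi\notin\Gamma_T$ has $|\mathbb E\chi(W_T)|\le e^{-A/2}=2^{-b}/q$.

*Few pools are exposed.* Call $i\in[k]$ *exposed* if some $\chi\in\Gamma_{T\setminus\{i\}}$ has $\|\chi\|_{C_i}>b\sqrt A$. Lemma A.1 with $\theta=\sqrt A$ shows that at most $b$ members of $T$ are exposed. Whether $i$ is exposed is independent of whether $i\in S$. Consequently

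$$
\mathbb E\,\#\{i\in S\text{ exposed}\}=\frac p{1-p}\,\mathbb E\,\#\{i\in T\text{ exposed}\}\le2pb.
$$

*An unexposed pool has few loud clients.* Fix $S$ and an unexposed $i\in S$. Call $c\in C_i$ *loud* if some $\chi_c\in\Gamma_T$ has $\|\chi_c\|_c>\eta$, and fix such a character for each loud client. Since $\|\chi_c\|_{C_i}^2\le b^2A$, at most $b^4A/\eta^2$ clients $c'\in C_i$ have $\|\chi_c\|_{c'}>\eta/b$.

Join two loud clients if this last inequality holds in either direction. The resulting graph has average degree at most $2b^4A/\eta^2$. By Lemma A.1 it has no independent set of size $b+1$. Turán's theorem then bounds the number of loud clients by

$$
b\,(1+2b^4A/\eta^2)=O(d^{12}).
$$

For large $d$, the probe is therefore loud with probability at most $1/d$.

*A probe that is not loud is not visible.* Let $c$ be such a probe. Take $E^0_c$, $E^1_c$ and a further copy $\tilde E^0_c$ to be independent. For $\chi\in\Gamma_T$ and $u\in\{0,1\}$, conditioning on the two coins in $W_c-W_c'$ gives

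$$
\mathbb E|1-\chi(E^u_c-\tilde E^0_c)|^2\le8\eta^2\le q^{-2}.
$$

By Lemma A.2, adding $E_c^u-\tilde E_c^0$ moves the law of $W_T$ by at most $1/(2d)$ in total variation. Both $W_T+E^0_c$ and $W_T+E^1_c$ are thus within $1/(2d)$ of $W_T+E^0_c+E^1_c-\tilde E^0_c$, so $i$ is not visible.

The expected number of visible indices is at most $2pb+pk/d\le3pb$. ∎

### E. Proof of Theorem V.1

Fix a protocol and put $p=\Delta/L$. Then $p\le1/2$ and $pb\varepsilon^2\ge1$. Since $b\le c_0/\pi_{\max}\le c_0d$, taking $c_0$ small makes $d$ as large as needed. Also $p\ge1/b\ge1/d$.

We run one argument with two choices of parameters:

$$
(R,\iota)=(1,\varepsilon^2)\qquad\text{or}\qquad(R,\iota)=(\lfloor\sqrt N\rfloor,1).
$$

Set $\rho=(100pb\iota)^{-1/2}\le1/10$ and $\gamma=\rho p\ln(1+R)$. We show that some input with $D\le\Delta$ has mean squared error greater than $10^{-6}\gamma^2$. The two choices give $\Omega(p/(b\varepsilon^2))$ and $\Omega(pL^2/b)$, which together prove the theorem. Suppose, for a contradiction, that there is no such input.

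*Step 1: assigning the clients.* Let $k=\lfloor d/2\rfloor$. Label $2k$ domain points as $(i,0),(i,1)$ for $i\in[k]$. Form $k$ pools of $d^{14}$ clients. At least $d^{15}/2$ *spare* clients remain.

Let $E_c$ be the message of spare client $c$ when it holds no records, and let $F$ be the sum of these messages. They are independent given $\omega$, so $\sum_cI(E_c;F\mid\omega)\le b$. Some spare client $c^*$ therefore has $I(E_{c^*};F\mid\omega)\le2b/d^{15}$. Let $E'$ be a fresh copy of $E_{c^*}$ given $\omega$. Pinsker's inequality and data processing give

$$
\mathrm{TV}\big((\omega,F-E_{c^*}),\,(\omega,F-E')\big)\le0.01.\tag{8}
$$

Thus an observer can approximately remove $c^*$ from the sum. This is why we need no assumption about dropouts.

*Step 2: two input distributions.* Draw $S$, $T$ and the probes as in Lemma A.3. For each $i\in S$, independently draw a pair of uniform bits $U_i,U_i'$. Under the *null* hypothesis the two bits are independent. Under the *alternative* they agree with probability $(1+\rho)/2$. Let $H=\{(i,U_i'):i\in S\}$, and assign records as follows.

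- For $i\in S$, the probe $c_i$ holds $R$ copies of $(i,U_i)$.
- For $i\in T$, each client in $C_i$ independently picks a uniform point of pair $i$ and holds $R$ copies of it.
- Client $c^*$ holds the remaining $N'$ records, none in $H$. By a fixed rounding rule, its count at each $x\notin H$ is within one of $N'\Pi(x)/(1-\Pi(H))$.
- All other clients hold nothing.

The pools hold at most $d^{14}\sqrt N\le d^{-5}N\pi_{\min}$ copies of any point, and hence at most $d^{-5}N$ records in total. For $x\notin H$ it follows that

$$
P(x)=\frac{\Pi(x)}{1-\Pi(H)}\big(1+O(d^{-5})\big).
$$

The count at $(i,U_i')\in H$ is $R\,\mathbf 1\{U_i=U_i'\}$. Therefore $D\le\Pi(H)L+O(d^{-5})$, and

$$
D=D_0(H)-\ln(1+R)\,\Sigma+O(d^{-5}),\qquad\Sigma=\sum_{i\in S}\Pi(i,U_i')\big(\mathbf 1\{U_i=U_i'\}-\tfrac12\big),\tag{9}
$$

where $D_0(H)$ is determined by $H$.

*Step 3: an accurate estimate gives a test.* We have $\mathbb E[\Pi(H)]\in[p/4,p/2]$. The mean of $\Sigma$ is 0 under the null and $\frac\rho2\mathbb E[\Pi(H)]\ge\rho p/8$ under the alternative. Both $\Pi(H)$ and $\Sigma$ are sums of independent terms over $i\in[k]$, and both have variance at most $p\pi_{\max}$.

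Recall that $p\ge1/b$, $\rho^2p\ge1/(100b)$ and $b\pi_{\max}\le c_0$. By Chebyshev's inequality, except with probability $O(c_0)$,

$$
\Pi(H)\le3p/4\qquad\text{and}\qquad|\Sigma-\mathbb E[\Sigma]|\le\rho p/64.
$$

The first inequality implies $D\le pL=\Delta$. On such inputs, our supposition gives $|\hat D-D|\le\gamma/64$ except with probability $0.005$. Since $\gamma\gtrsim1/d$, the error term in (9) is below $\gamma/64$. The test that chooses the alternative when $D_0(H)-\hat D>\gamma/16$ thus errs with probability at most $0.1$ under either hypothesis.

Let $\Theta$ consist of $\omega$, $S$ and the probes. Let $M$ be the sum of all messages on the *truncated input*, in which $c^*$ holds nothing. The pair $(\Theta,U')$ determines the true dataset of $c^*$. So from $(\Theta,U',M)$ we can form $M-E'$ and add a fresh message of $c^*$ on that dataset. Given $\omega$, the variables $F,E_{c^*},E'$ are independent of everything else involved. By (8), this simulates the true sum, jointly with $(\Theta,U')$, to within $0.01$.

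Hence some test based on $(\Theta,U',M)$ errs with probability at most $0.11$ under either hypothesis. The two laws of $(\Theta,U',M)$ must then have total variation distance at least $0.78$.

*Step 4: the sum carries too little information.* The bits $U_i$ are independent given $\Theta$. So, for each value of $\Theta$,

$$
I(U;M)\le\sum_{i\in S}I(U_i;M\mid U_{-i}).
$$

Fix $\Theta$ and $U_{-i}$, and let $\nu_0,\nu_1$ be the laws of $M$ for the two values of $U_i$. Bounding KL divergence by $\chi^2$ divergence, the corresponding information is at most

$$
J_i=\frac12\sum_{z\in G}\frac{(\nu_0(z)-\nu_1(z))^2}{\nu_0(z)+\nu_1(z)}\le\mathrm{TV}(\nu_0,\nu_1)\le1.
$$

For each $\omega$, apply Lemma A.3 with $E_c^u$ the message of $c\in C_i$ on $R$ copies of $(i,u)$. The sum $M$ equals $W_T+E_{c_i}^{U_i}$ plus an independent term. Thus $J_i\le1/d$ unless $i$ is visible.

When $R=1$ we also use privacy. Let $\xi=(\nu_0-e^\varepsilon\nu_1)_++(\nu_1-e^\varepsilon\nu_0)_+$. Pointwise, $|\nu_0-\nu_1|\le\varepsilon(\nu_0+\nu_1)+\xi$ and $\xi\le\nu_0+\nu_1$. It follows that

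$$
J_i\le2\varepsilon^2+\sum_z\xi(z).
$$

For each choice of the other records, the two truncated inputs are adjacent, and those records are independent of $\omega$. Privacy and convexity therefore give $\mathbb E_\omega[\sum_z\xi(z)]\le2\delta$.

For either choice of $(R,\iota)$, summing these bounds yields

$$
I(U;M\mid\Theta)\le3pb\cdot2\iota+pk\,(1/d+2\delta)\le6pb\iota+\tfrac32p\le8pb\iota .
$$

The law of $(\Theta,M)$ is the same under both hypotheses. Under the null, $U'$ is uniform and independent of $M$ given $\Theta$. The KL divergence of the alternative law of $(\Theta,U',M)$ from the null law therefore equals $I(U';M\mid\Theta)$ under the alternative. By Fact III.3, this is at most $8\rho^2pb\iota=0.08$. Pinsker's inequality bounds the total variation distance by $0.2$, contradicting Step 3. ∎

### F. Proofs of Corollaries V.2 and V.3

For Corollary V.2, Theorem V.1 with $\Delta=L/2$ gives the worst-case lower bound. Corollary IV.5 with $m=b$ matches it.

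For general $\Delta$, note that $\varepsilon^{-2}\le b\le d$, so a counter report has $O(L)$ bits. If at least one report fits in $b$ bits, use Corollary IV.5 with $m=\Theta(b/L)$. Its last term is absorbed, because $\varepsilon^{-4}\tilde N^{-1/2}\le d^{-18}\le\Delta$. Otherwise $b=O(L)$, and always returning 0 has squared error at most $\Delta^2\lesssim L\cdot\Delta L/b$.

For Corollary V.3, take $b=\lceil L/\Delta\rceil=\Theta(d^{1/4}\log d)$ in Theorem V.1. This gives $\mathcal R(b,\Delta)\gtrsim\Delta^2$, and the same bound holds for shorter messages. In two rounds, Theorem IV.6 gives variance $O(L^2\Delta^2/m+1/d)$. This is at most $\eta^2\Delta^2$ for a suitable $m=O(L^2/\eta^2)$ and large $d$. ∎
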